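# Sharp rates for label consistency in overfitted generalized $k$-means and $k$-means++

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well generalized $k$-means, run with more centers than there are true clusters, refines the true labels. Zhang and Amini bounded the error of any constant-factor approximation. They deduced that $O((n^{1/p}\sqrt{\log n})^r)$ centers perfectly refine $n$ points from a separated sub-Gaussian mixture of $r$-dimensional manifolds, and asked whether this is tight.

We prove a model-free bound for $k$-means++ seeding, in which the probability of missing a group of points decays exponentially in the number of extra centers. We complement it with a converse and with a deterministic counterpart for approximation algorithms. For manifold mixtures, we then determine up to constants both the worst-case misclassification rate and the number of centers needed for a perfect refinement. For curves and the usual objective, $\sqrt{n\log n}$ is replaced by $(n\log n)^{1/3}$ for $k$-means++, by $n^{1/3}$ for exact minimizers, and by $\sqrt n$ for arbitrary constant-factor approximations. All three orders are sharp.

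## 1 Introduction

Let $x_1,\dots,x_n$ be points of a normed space with true labels $z_i\in[K]$, and fix $p\in[1,\infty)$. Generalized $k$-means looks for a list $\xi$ of $L$ centers with small cost

$$\Phi(\xi)=\frac1n\sum_{i=1}^n d(x_i,\xi)^p,\qquad d(x,\xi)=\min_\ell\|x-\xi_\ell\|.$$

When $L>K$, one hopes that each Voronoi cell contains points of only one true cluster.

Zhang and Amini [17] proved the following. Suppose the true clusters can be split into groups, each with a "fake" center, so that the $p$-th power mean of the distances to these centers is at most $\varepsilon$. Suppose that fake centers of different true clusters are at least $\delta$ apart, and let $\pi_{\min}$ be the smallest group proportion. If $\delta/\varepsilon>(1+\kappa)c\,\pi_{\min}^{-1/p}$ for some $c>2$, then a $\kappa$-approximation with as many centers as there are groups misclassifies a fraction at most

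$$K\big((1+\kappa)c\,\varepsilon/\delta\big)^p. \tag{1}$$

For mixtures of curves and $p=2$, this gives a perfect refinement with $O(\sqrt{n\log n})$ centers. Appendix A of [17] suggests that this order may be sharp.

The bound (1) allows the entire cost to be spent on mistakes. We show that $k$-means++ and exact minimizers can only overlook a group of points whose cost is roughly a $1/L$ share of the total. This changes the exponents. The table gives the number of centers needed to perfectly refine a mixture of $r$-dimensional manifolds with probability $1-1/n$.

| Algorithm | Upper bound in [17] | Sharp order (Theorem 3) |
|---|---|---|
| $\kappa$-approximation, fixed $\kappa>1$ | $n^{r/p}(\log n)^{r/2}$ | $\min\{n,n^{r/p}\}$ |
| Exact minimizer | $n^{r/p}(\log n)^{r/2}$ | $n^{r/(r+p)}$ |
| $\kappa$-approximation followed by $O(L)$ swaps | $n^{r/p}(\log n)^{r/2}$ | $n^{r/(r+p)}$ |
| $k$-means++ seeding | none | $(n\log n)^{r/(r+p)}$ |

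For $r\ge p$ the earlier bound exceeds $n$. The last three orders are sublinear in every dimension.

**Related work.** Bounds of type (1) with $L=K$ are standard in spectral clustering [10]. The $k$-means++ algorithm is due to Arthur and Vassilvitskii [2], and a related seeding was analyzed for well-separated data in [13]. With oversampling, $k$-means++ gives a bicriteria constant-factor approximation [1, 9, 11, 16]; see also [14]. Its cost on manifolds is studied in [4, 15]. By Theorem 3, a constant-factor cost guarantee alone cannot give the last row of the table.

We borrow several ideas.

- The division of reference clusters into settled and unsettled ones is from Aggarwal, Deshpande and Kannan [1]; see [9] for general $p$.
- Comparing a local cost with the value of one more center is the micro–macro principle of Graf, Luschgy and Pagès [7, 8]. The exponent $r+p$ appears in their work on optimal quantizers. A similar local quantity is used in [12].
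- Lemma 3 is the usual reassignment argument from local search and reverse greedy algorithms [3, 5].
- Lemma 4 is a form of Pierce's lemma [6].

## 2 Main results

Given estimated centers $\hat\xi$, let $\hat z_i$ be the index of the center nearest to $x_i$, with ties going to the smallest index. Set

$$\operatorname{Miss}=\min_{\omega:[L]\to[K]}\frac1n\sum_{i=1}^n 1\{z_i\ne\omega(\hat z_i)\}.$$

The refinement is *perfect* if $\operatorname{Miss}=0$. Write $\Phi_L^*$ for the infimum of $\Phi$ over lists of $L$ centers, with repetitions allowed. We consider three kinds of output.

1. **$k$-means++.** The first center is a uniformly random data point. Each later center is $x_i$ with probability proportional to $d(x_i,\xi)^p$, where $\xi$ is the current list. Sampling ends after $L$ draws, or earlier if the cost reaches zero.
2. **$\kappa$-approximation.** This is any list of $L$ centers with $\Phi(\hat\xi)\le\kappa^p\Phi_L^*$. Exact minimizers correspond to $\kappa=1$.
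3. **Swap-stable $\kappa$-approximation.** In addition, replacing one center by a data point cannot bring the cost below $(1-1/L)\Phi(\hat\xi)$.

Any $\kappa$-approximation becomes swap-stable after at most $pL\log\kappa$ improving swaps, because the cost cannot fall below $\Phi_L^*$.

### 2.1 Recovery of patches

Fix any $M$ fake centers $\tilde\xi$ and any $\varepsilon>0$ with

$$\Phi(\tilde\xi)\le\varepsilon^p. \tag{2}$$

The fake centers need not be separated or related to the labels. The labels enter through the following definition.

**Definition 1.** *Patches* are disjoint nonempty sets $B_1,\dots,B_N\subset[n]$, with scales $h_j>0$, such that for each $j$:

- the points of $B_j$ have a common label and form a set of diameter at most $h_j$;
- they are at distance at least $6h_j$ from all points in patches with a different label.

Put

$$\pi_j=\frac{|B_j|}{n},\qquad \pi_0=1-\sum_{j=1}^N\pi_j,\qquad s_j=\pi_j\Big(\frac{h_j}{\varepsilon}\Big)^p.$$

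Patch $j$ is *missed* if $d(x_i,\hat\xi)\ge3h_j$ for some $i\in B_j$.

Patches are only a tool of the analysis. They may be singletons, their scales may vary, and points in regions where clusters overlap may be left out. By Lemma 1 below,

$$\operatorname{Miss}\le\pi_0+\sum_{j\text{ missed}}\pi_j. \tag{3}$$

**Theorem 1 ($k$-means++).** *Assume (2). Let $L>M$, $\theta=(L-M)/(L+M)$ and*

$$q_j=\Big(1+\frac{\theta^2s_j}{2^{p+2}}\Big)^{-(L-M)/4}.$$

*Then $k$-means++ misses patch $j$ with probability at most $q_j$. Consequently,*

$$\mathbb E\operatorname{Miss}\le\pi_0+\sum_{j=1}^N\pi_jq_j,\qquad \mathbb P(\operatorname{Miss}>\pi_0)\le\sum_{j=1}^Nq_j.$$

**Theorem 2 (Approximation algorithms).** *Assume (2) and let $L\ge M$.*

*(a) Every $\kappa$-approximation satisfies*

$$\sum_{j\text{ missed}}\Big(s_j-\frac{3^p}{L-M+1}\Big)_+\le\kappa^p-1.$$

*(b) A swap-stable $\kappa$-approximation misses no patch with $s_j>2(2+\kappa)^p/(L-M+1)$.*

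If $L\ge\max\{2M,8\}$, then $\theta\ge1/3$ and $(L-M)/4\ge L/8\ge1$. Together with Bernoulli's inequality, this gives

$$q_j\le\Big(1+\frac{s_j}{36\cdot2^p}\Big)^{-L/8},\qquad \pi_jq_j\le\frac{288}{L}\Big(\frac{2\varepsilon}{h_j}\Big)^p. \tag{4}$$

**Remark 1.** In [17] the map $\omega$ is surjective. When all labels occur, this makes no difference to perfect refinement. Inequality (3) also holds with surjective maps whenever each label has a patch that is not missed. In general, surjectivity adds at most $K/L$ to the error, as one sees by relabeling the $K$ smallest cells.

### 2.2 Distance to separated fake centers

We now specialize to the setting of (1).

**Corollary 1.** *Let $\tilde z\in[M]^n$ refine $z$, and suppose that $\frac1n\sum_i\|x_i-\tilde\xi_{\tilde z_i}\|^p\le\varepsilon^p$. Suppose that fake centers of different true clusters are at least $\delta$ apart. Let $\tau$ be the fraction of points with $\|x_i-\tilde\xi_{\tilde z_i}\|>\delta/14$.*

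*(a) For $L\ge M$, every $\kappa$-approximation satisfies*

$$\operatorname{Miss}\le\tau+\Big(\kappa^p-1+\frac{3^pM}{L-M+1}\Big)\Big(\frac{7\varepsilon}{\delta}\Big)^p.$$

*(b) For $L\ge\max\{2M,8\}$, $k$-means++ satisfies*

$$\mathbb E\operatorname{Miss}\le\tau+\frac{288M}{L}\Big(\frac{14\varepsilon}{\delta}\Big)^p.$$

Markov's inequality gives $\tau\le(14\varepsilon/\delta)^p$. So, up to numerical constants and Remark 1, part (a) recovers (1) without the factor $K$ or the condition on $\pi_{\min}$. For light-tailed clusters $\tau$ is much smaller than this. For $k$-means++ and exact minimizers, the remaining term vanishes as $L$ grows.

### 2.3 A converse

The form of $q_j$ can be tested by planting a small cluster next to an arbitrary data set.

**Proposition 1.** *Let $x_1,\dots,x_n\in\mathbb R^d$ have $\Phi_L^*>0$, and let $m\ge1$ be an integer and $\delta>0$. There is an index $i$ with the following property. Embed the data in $\mathbb R^d\times\{0\}$ and add $m$ copies of $(x_i,\delta)$ with a new label. Then, with probability at least*

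$$\Big(1+2^{p-1}\frac mn\Big(1+\frac{\delta^p}{\Phi_L^*}\Big)\Big)^{-L},$$

*$k$-means++ selects none of the copies and places them in the cell of $x_i$.*

The copies form a patch of scale $\delta/6$. Suppose that $L\ge8$, $m\le n$ and $\Phi^*_{\lfloor L/4\rfloor}\lesssim\Phi_L^*\le\delta^p$, and put $s=(m/n)\delta^p/\Phi_L^*$. Apply Theorem 1 with $\lfloor L/4\rfloor$ optimal centers and the planted location as fake centers. The probability of missing the patch then lies between $(1+Cs)^{-L}$ and $(1+cs)^{-L/8}$.

## 3 Overfitting cases

### 3.1 Mixtures of curves and submanifolds

Fix $K\ge2$, an integer $r\ge1$ and $\delta>0$. Let $\mathcal P$ be the class of models $x_i=\gamma_{z_i}(t_i)$ in which:

- the pairs $(z_i,t_i)\in[K]\times\mathbb R^r$ are i.i.d., with $\mathbb E[e^{\|t_i\|^2}\mid z_i]\le2$;
- each $\gamma_k:\mathbb R^r\to\mathbb R^d$ is $1$-Lipschitz, for Euclidean norms and any $d$;
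- the supports of different components are at distance at least $\delta$.

Components may have weight zero. After shifting and rescaling, this is the model of Propositions 2 and 3 in [17].

From now on $\kappa\in[1,\kappa_0]$. The constants $c,C,L_0$, and those implicit in $\asymp$, depend only on $K,r,p,\delta,\kappa_0$. In particular, $\kappa$ may depend on $n$. For approximation algorithms, $\operatorname{Miss}$ now denotes the largest error among all admissible outputs on the sample.

**Theorem 3 (Exact recovery).** *For $\beta\in[1/n,1/2]$, define*

$$L^*=\begin{cases}\big(n\log\frac{\log n}{\beta}\big)^{r/(r+p)}&\text{for $k$-means++},\\[2pt] n^{r/(r+p)}&\text{for swap-stable $\kappa$-approximations},\\[2pt] \min\big\{n,\ n^{r/(r+p)}+((\kappa-1)n)^{r/p}\big\}&\text{for $\kappa$-approximations}.\end{cases}$$

*Let $n,L\ge L_0$.*

*(a) If $L\ge CL^*$, then $\mathbb P(\operatorname{Miss}>0)\le\beta$ for every model in $\mathcal P$.*

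*(b) If $L\le cL^*$, then $\mathbb P(\operatorname{Miss}>0)>\beta$ for some model in $\mathcal P$.*

Below these thresholds, the worst-case error can also be determined, including its logarithmic factor.

**Theorem 4 (Approximate recovery).** *Let $L_0\le L\le cn^{r/(r+p)}$. For $k$-means++ and for swap-stable $\kappa$-approximations,*

$$\sup_{\mathcal P}\mathbb E\operatorname{Miss}\asymp\frac{(\log L)^{r/2}}{L^{1+p/r}}.$$

*For $\kappa$-approximations,*

$$\sup_{\mathcal P}\mathbb E\operatorname{Miss}\asymp\frac{(\log L)^{r/2}}{L^{1+p/r}}+\frac{\kappa-1}{L^{p/r}}.$$

*The upper bounds hold for all $n$ and all $L\ge L_0$.*

For comparison, the best value of $\varepsilon$ with $L$ fake centers is in general of order $L^{-1/r}$. Hence (1) cannot give a better rate than $L^{-p/r}$.

### 3.2 Noisy mixtures

**Corollary 2.** *Suppose we cluster the points $x_i+w_i$, where $(x_i)$ follows a model in $\mathcal P$ and the $w_i$ are identically distributed with $\mathbb E\|w_i\|^p\le\sigma^p$. For $L\ge L_0$, $k$-means++ and swap-stable $\kappa$-approximations satisfy*

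$$\mathbb E\operatorname{Miss}\le\mathbb P(\|w_1\|>\delta/20)+C\big(\sigma^p+L^{-p/r}\big)\frac{(\log L)^{r/2}}{L}.$$

For $p=2$ and noise $N(0,\sigma^2I_d/d)$ with $\sigma\le\delta/40$, the first term is exponentially small in $d\delta^2/\sigma^2$. The corresponding bound in [17] contains a term of order $\sigma^2/\delta^2$, however large $L$ is.

## 4 Proofs

The lemmas are proved in Appendix D.

### 4.1 Proofs of Theorems 1 and 2

**Lemma 1.** *Inequality (3) holds. If patch $j$ is missed, then $d(x_i,\hat\xi)\ge2h_j$ for all $i\in B_j$.*

**Lemma 2.** *In the setting of Theorem 1, for every nonempty $B\subset[n]$ and $t>0$,*

$$\mathbb P\big(d(x_i,\hat\xi)\ge t\text{ for all }i\in B\big)\le\Big(1+\frac{\theta^2|B|\,t^p}{4^{p+1}n\varepsilon^p}\Big)^{-(L-M)/4}.$$

**Lemma 3.** *Assume (2). If $\xi$ has $k>M$ centers and $\Phi(\xi)\le(\kappa\varepsilon)^p$, then some center can be deleted while increasing $\Phi$ by at most $(2+\kappa)^p\varepsilon^p/(k-M)$.*

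*Proof of Theorem 1.* Combine Lemma 1 with Lemma 2 for $B=B_j$ and $t=2h_j$. ∎

*Proof of Theorem 2.* Suppose we add a point of a missed patch $B_j$ as a center. By Lemma 1, the contribution of that patch to $\Phi$ falls by at least

$$\pi_j\big((2h_j)^p-h_j^p\big)\ge\varepsilon^ps_j.$$

(a) For $k>M$, the infimum $\Phi_k^*$ is approached by lists of cost at most $\varepsilon^p$. Lemma 3 with $\kappa=1$ therefore gives $\Phi^*_{k-1}\le\Phi_k^*+3^p\varepsilon^p/(k-M)$. Let $S$ be any set of missed patches, and add one center in each. Since patches are disjoint,

$$\kappa^p\Phi_L^*-\varepsilon^p\sum_{j\in S}s_j\ \ge\ \Phi^*_{L+|S|}\ \ge\ \Phi_L^*-\frac{3^p\varepsilon^p|S|}{L-M+1}.$$

Now use $\Phi_L^*\le\varepsilon^p$, and take $S$ to be the missed patches with $s_j>3^p/(L-M+1)$.

(b) Add a center in a missed patch $j$, then delete a center using Lemma 3. The resulting list differs from $\hat\xi$ by at most one swap. Swap stability gives

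$$\varepsilon^ps_j-\frac{(2+\kappa)^p\varepsilon^p}{L-M+1}\le\frac{\Phi(\hat\xi)}L\le\frac{\kappa^p\varepsilon^p}L,$$

and the claim follows. ∎

### 4.2 Upper bounds in Theorems 3 and 4

Let $W=\frac1n\sum_i\max\{1,\|t_i\|\}^{2p}$. Then $\mathbb EW\le C$. By Chebyshev's inequality, $W\le C$ with probability at least $1-1/(2n)$.

**Lemma 4.** *For $L\ge L_0$, condition (2) holds with $M=\lfloor L/2\rfloor$ and $\varepsilon^p=CWL^{-p/r}$.*

We apply Theorems 1 and 2 conditionally on the sample, with these values of $M$ and $\varepsilon$. Fix $R\ge1$ and tile $\mathbb R^r$ by cubes of diameter $\delta/6$. Group the indices with $\|t_i\|\le R$ by label and by cube. This gives $N\le CR^r$ patches of scale $\delta/6$, and

$$\mathbb E\pi_0\le2e^{-R^2},\qquad\mathbb P(\pi_0>0)\le2ne^{-R^2}.$$

*Upper bounds in Theorem 4.* By (4) or Theorem 2(b), the conditional expectation of the total mass of missed patches is at most $CN\varepsilon^p/L$. For a general $\kappa$-approximation, Theorem 2(a) adds a term $C(\kappa-1)\varepsilon^p$. Take expectations and choose $R^2=(1+p/r)\log L$. ∎

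*Proof of Theorem 3(a).* Choose $R^2=\log(8n^2)$. Outside an event of probability $3/(4n)\le3\beta/4$, we have $\pi_0=0$ and $W\le C$. Every patch then has

$$s_j\ge cL^{p/r}/n.$$

By Theorem 2, a missed patch must have $s_j\le C/L$ in the swap-stable case, and $s_j\le C/L+C(\kappa-1)$ in general. Both are excluded by $L\ge CL^*$, except possibly when $L^*=n$. In that case $L\ge n$, so the cost is zero and the refinement is perfect.

For $k$-means++, (4) gives

$$\sum_jq_j\le C(\log n)^{r/2}\exp\big(-c\min\{L^{1+p/r}/n,\ L\}\big).$$

Put $\Lambda=\log(\log n/\beta)\le2\log n$. If $L$ is a large enough multiple of $(n\Lambda)^{r/(r+p)}$, the exponential is at most $e^{-(1+r/2)\Lambda}$. The sum is then at most $C\beta/\log n\le\beta/4$. ∎

### 4.3 Lower bounds in Theorems 3 and 4

**The model.** We place two clusters on parallel planes in $\mathbb R^{r+1}$, taking $\gamma_1(t)=(t,0)$ and $\gamma_2(t)=(t,\delta)$. Let $\alpha=\frac12\min\{1,p/r\}$. Let $u_1,\dots,u_J$ be the nonzero points of $10\delta\,\mathbb Z^r$ with $\|u_j\|^2\le\frac\alpha2\log L$, so that $J\asymp(\log L)^{r/2}$.

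Call $a_j=(u_j,0)$ an *anchor* and $b_j=(u_j,\delta)$ its *satellite*. Let $Q\subset\mathbb R^r\times\{0\}$ be a cube with a corner at the origin and diameter $\min\{\delta,1/2\}$. For $0<m\le L^{-\alpha}$, give each label total mass $1/2$, as follows.

- Label 1 has mass $L^{-\alpha}$ at each anchor. The rest is uniform on $Q$.
- Label 2 has mass $m$ at each satellite. The rest is at $(0,\delta)$.

For large $L$, the cube has mass at least $1/4$, and

$$\mathbb E[e^{\|t_i\|^2}\mid z_i]\le e^{1/4}+2JL^{-\alpha/2}\le2.$$

So the model belongs to $\mathcal P$. Each pair $\{a_j,b_j\}$ is at distance at least $9\delta$ from the rest of the support.

**Lemma 5.** *There is $c_0>0$, independent of $m$, with the following property. For $L_0\le L\le cn$, there is an event $H$ of probability at least $0.99$ on which:*

1. *$W\le C$, each anchor carries at least $nL^{-\alpha}/2$ points, and $Q$ contains more than $L$ distinct data points.*
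2. *Every list of at most $L$ centers has cost at least $c_0L^{-p/r}$. Adding a suitable data point lowers its cost by at least $c_0L^{-1-p/r}$.*
3. *Every exact minimizer has a center within $\delta$ of each anchor, and a center within $3\delta$ of each data point.*

Let $n_j$ be the number of data points at $b_j$. Say that pair $j$ is *merged* if $a_j$ and $b_j$ lie in the same cell. On $H$, each merged pair contributes at least $\min\{n_j/n,L^{-\alpha}/2\}$ to $\operatorname{Miss}$. We first find conditions for merging, on a fixed sample in $H$.

**Merging by approximation algorithms.** Take an exact minimizer and suppose $n_j\ge1$. A center within $2\delta$ of $b_j$ is at least $7\delta$ from every data point outside pair $j$. By part 3 of Lemma 5, it serves none of them.

The center serving $a_j$ is within $2\delta$ of $b_j$. Delete all other centers within $2\delta$ of $b_j$. They serve only copies of $b_j$, so this merges the pair and raises the cost by at most $(2\delta)^pn_j/n$. If the pair was not already merged, at least one center has been freed. Part 2 of Lemma 5 now gives two conclusions.

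- **(A)** If $(2\delta)^pn_j/n<c_0L^{-1-p/r}$, every exact minimizer merges pair $j$. Otherwise, reinserting the freed center would beat the optimum.
- **(B)** If $(2\delta)^pn_j/n\le(\kappa-1)c_0L^{-p/r}$, some $\kappa$-approximation merges pair $j$.

The solution in (B) can be taken to have $L$ nonempty cells, as required in [17]. Move deleted or idle centers, one at a time, to unoccupied data points of $Q$. This neither raises the cost nor affects the pair. The process ends because each move occupies a new data location.

**Merging by $k$-means++.** Pair $j$ is merged if $a_j$ is drawn and $b_j$ is not. Call a draw of $b_j$ *early* if $a_j$ is not yet a center, and *late* otherwise. We need three estimates.

First, an anchor that is not a center is at least $\delta$ from all centers. Lemmas 2 and 4 give, for large $L$,

$$\mathbb P(a_j\text{ is never drawn})\le(1+cL^{p/r-\alpha})^{-L/8}\le2^{-L/8}. \tag{5}$$

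Second, while $a_j$ is not a center, $d(b_j,\xi)\le d(a_j,\xi)+\delta\le2d(a_j,\xi)$. At such a step, and also at the first step, drawing $b_j$ is at most $2^pn_j/(nL^{-\alpha}/2)$ times as likely as drawing $a_j$. The location $a_j$ is drawn at most once, so summing over steps gives

$$\mathbb P(b_j\text{ is drawn early})\le2^{p+1}L^\alpha n_j/n. \tag{6}$$

Third, by part 2 of Lemma 5, the conditional probability of a late draw of $b_j$ at any given step is at most

$$n_jq,\qquad\text{where }q=\frac{\delta^pL^{p/r}}{c_0n}. \tag{7}$$

*Lower bounds in Theorem 4.* Put $c_1=c_0/(2(2\delta)^p)$ and $m=c_1L^{-1-p/r}$. If the constant $c$ in the theorem is small enough, then $nm\ge16$. By Chebyshev's inequality, for each $j$ the event

$$H\cap\{nm/2\le n_j\le3nm/2\}$$

has probability at least $0.7$.

On this event, every exact minimizer merges pair $j$, by (A). For $k$-means++, a late draw has probability at most $Ln_jq\le3/8$, while the bounds (5) and (6) tend to zero as $L$ grows. So the pair is merged with probability at least $1/2$. In both cases,

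$$\mathbb E\operatorname{Miss}\ge cJm\asymp L^{-1-p/r}(\log L)^{r/2}.$$

Exact minimizers are swap-stable $\kappa$-approximations, so this bound applies to all three kinds of output.

It remains to obtain the term $(\kappa-1)L^{-p/r}$, which matters only if $\kappa-1\ge1/L$. In that case take $m=c_1(\kappa-1)L^{-p/r}$. Again $nm\ge16$, and $m\le L^{-\alpha}/3$ for large $L$. Applying (B) to pair 1 gives $\mathbb E\operatorname{Miss}\ge0.35m$. ∎

*Proof of Theorem 3(b).* In all three cases $L^*\le Cn$, so Lemma 5 applies when $c$ is small. Take $m=1/n$, and let $S$ be the number of satellites with $n_j=1$.

Each event $\{n_j=1\}$ has probability $(1-1/n)^{n-1}\ge1/e$. Two such events occur together with probability $(1-1/n)(1-2/n)^{n-2}\le(1-1/n)^{2n-3}$, so their covariance is at most $1/(n-1)$. Thus $\mathbb ES\ge J/e$ and $\operatorname{Var}S\le2J$. For large $L_0$, the event $H'=H\cap\{S\ge J/4\}$ has probability at least $0.98$.

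For approximation algorithms, $L\le cL^*$ implies that the hypothesis of (A) or (B) holds when $n_j=1$. In the swap-stable case, that of (A) holds. So the refinement fails on $H'$.

For $k$-means++, fix a sample in $H'$. Suppose that $k$ singleton satellites have not yet been drawn late and that $t$ steps remain. We claim that the probability that all $k$ are drawn late is at most

$$\big(1-(1-q)^t\big)^k.$$

Here $q\le1/2$ for large $n$, because $L^{p/r}=o(n)$. The claim is clear if $t=0$ or $k=0$. Otherwise put $y=1-(1-q)^{t-1}$. By (7) and induction on $t$, the probability is at most

$$y^k+kq(1-y)y^{k-1}\le\big(y+q(1-y)\big)^k,$$

which proves the claim. Combining it with (5), (6) and $(1-q)^L\ge e^{-2Lq}$, we find that the conditional failure probability is at least

$$1-\exp\Big(-\frac J4e^{-2Lq}\Big)-J\big(2^{-L/8}+2^{p+1}n^{-1/2}\big). \tag{8}$$

If $Lq\le1$, then (8) exceeds $0.9$ for large $L_0$, which suffices.

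If $Lq>1$, then $L$ is at least a constant multiple of $n^{r/(r+p)}$. Hence $J\ge c'\sqrt{\log n}$, and the last term of (8) is at most $n^{-1/3}\le\beta^{1/8}/100$. Choose $c$ so that $L\le cL^*$ forces $Lq\le\frac1{16}\log(\log n/\beta)$. For large $n$,

$$\frac J4e^{-2Lq}\ge\frac J4\Big(\frac\beta{\log n}\Big)^{1/8}\ge10\beta^{1/8}.$$

Since $1-e^{-10x}\ge0.99x$ on $[0,1]$, the unconditional failure probability is at least $0.98^2\beta^{1/8}$. This exceeds $\beta$ because $\beta\le1/2$. ∎

## A Discussion

Theorem 3 answers the tightness question of [17]. Over separated sub-Gaussian mixtures of curves, with $p=2$, the order $\sqrt{n\log n}$ is not sharp for any fixed $\kappa$. The exponent is $1/2$ for fixed $\kappa>1$, and it drops to $1/3$ once $\kappa-1=O(n^{-1/3})$. The simulation in [17] that suggested $\sqrt{n\log n}$ uses additive Gaussian noise, so its components have overlapping supports and it lies outside $\mathcal P$.

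Our results have two limitations. The lower bounds in Section 3 are worst-case over $\mathcal P$, and a particular mixture may need far fewer centers. Also, Theorem 1 concerns the partition produced by the seeding itself. We do not know whether its rates survive an arbitrary number of subsequent Lloyd iterations.

## B Proof of Proposition 1

Let $\xi^{(k)}$ be the first $k$ centers of a run on the original data, and let $\Phi$ be the original cost. Consider a sequence of $L$ original points. Its probability in the enlarged data set equals its original probability multiplied by $\prod_{k=0}^{L-1}(1+Y_{ik})^{-1}$, where

$$Y_{i0}=\frac mn,\qquad Y_{ik}=\frac mn\cdot\frac{(d(x_i,\xi^{(k)})^2+\delta^2)^{p/2}}{\Phi(\xi^{(k)})}\quad(k\ge1).$$

So the probability that no copy is selected equals $\mathbb E\prod_k(1+Y_{ik})^{-1}$, with the expectation taken over the original run.

For every $k$, the average of $Y_{ik}$ over $i$ is at most $2^{p-1}(m/n)(1+\delta^p/\Phi_L^*)$. The product equals $\exp(-\sum_k\log(1+Y_{ik}))$, which is jointly convex and decreasing in its arguments. Jensen's inequality gives the stated bound for a uniformly random $i$, and hence for some $i$.

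If no copy is selected, all centers lie in $\mathbb R^d\times\{0\}$. Then $(x_i,0)$ and $(x_i,\delta)$ have the same nearest centers. ∎

## C Remaining proofs

*Proof of Corollary 1.* For each $\ell$, take the indices with $\tilde z_i=\ell$ and $\|x_i-\tilde\xi_\ell\|\le\delta/14$. These sets have diameter at most $\delta/7$, and sets with different labels are at least $6\delta/7$ apart. The nonempty ones form at most $M$ patches of scale $\delta/7$, with $\pi_0=\tau$. Apply (3), together with Theorem 2(a) or (4). ∎

*Proof of Corollary 2.* Construct patches as in Section 4.2, but use cubes of diameter $\delta/20$ and discard the indices with $\|w_i\|>\delta/20$. The noisy patches have diameter at most $h=3\delta/20$, and those with different labels are at least $18\delta/20=6h$ apart. For the noisy data, the fake centers of Lemma 4 satisfy (2) with $\mathbb E\varepsilon^p\le C(L^{-p/r}+\sigma^p)$. The proof of the upper bound in Theorem 4 now applies. ∎

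## D Proofs of the lemmas

*Proof of Lemma 1.* Suppose that patches $j$ and $k$ have different labels and that neither is missed. If a point of each lay in one cell, their distance would be less than $3h_j+3h_k\le6\max\{h_j,h_k\}$, contrary to Definition 1. So some map $\omega$ labels all points of all unmissed patches correctly, which gives (3). The second assertion follows from the triangle inequality. ∎

*Proof of Lemma 2.* Set

$$g=\frac{|B|t^p}{n},\qquad y=\frac{\theta^2g}{4^{p+1}\varepsilon^p},\qquad v=(1+y)^{-1/2},\qquad u=v^{1/(1-\theta)},$$

and let $a=1+2(2/(\theta v))^{1/p}$. Then

$$\Big(\frac2{a-1}\Big)^p=\frac{\theta v}2,\qquad(1+a)^p\le\frac{2\cdot4^p}{\theta v}. \tag{9}$$

*Step 1: useful draws.* Partition $[n]$ into at most $M$ nonempty groups according to the nearest fake center. Let $e_i=d(x_i,\tilde\xi)$, and let $\rho_G^p$ be the mean of $e_i^p$ over the group $G$. By (2), $\sum_G|G|\rho_G^p\le n\varepsilon^p$.

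Call $i\in G$ *inner* if $e_i\le a\rho_G$, and *outer* otherwise. At most $|G|/a^p$ points of $G$ are outer. Call $G$ *settled* if some current center is within $a\rho_G$ of its fake center. A draw is *useful* if it is an inner point of an unsettled group. Such a draw settles that group.

Let $\xi$ be the current, nonempty list of centers. By Minkowski's inequality, a settled group has

$$\sum_{i\in G}d(x_i,\xi)^p\le(1+a)^p|G|\rho_G^p.$$

For an unsettled group, let $D>a\rho_G$ be the distance from its fake center to $\xi$. Since $|d(x_i,\xi)-D|\le e_i$, the same inequality gives

$$\Big(\sum_{i\in G\text{ outer}}d(x_i,\xi)^p\Big)^{1/p}\le|G|^{1/p}\Big(\frac Da+\rho_G\Big)\le|G|^{1/p}\,\frac{2D}a$$

and

$$\Big(\sum_{i\in G}d(x_i,\xi)^p\Big)^{1/p}\ge|G|^{1/p}(D-\rho_G)\ge|G|^{1/p}\,\frac{(a-1)D}a.$$

Therefore

$$\mathbb P(\text{the next draw is not useful}\mid\xi)\le\frac{(1+a)^p\varepsilon^p}{\Phi(\xi)}+\Big(\frac2{a-1}\Big)^p. \tag{10}$$

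The first draw fails to be useful with probability at most $a^{-p}\le\theta v$.

*Step 2: a supermartingale.* After $k$ draws, let $U_k$ be the number of unsettled groups. Let $V_k$ be the indicator that all points of $B$ are at distance at least $t$ from the centers, with $V_0=1$. Both sequences are nonincreasing. If sampling ends early, then $V_k=0$ from that time on.

Put $Z_k=V_ku^{-U_k}$, and let $\mathcal F_k$ be the history of the first $k$ draws. We claim that

$$\mathbb E[Z_{k+1}\mid\mathcal F_k]\le vZ_k.$$

We may assume that $V_k=1$.

Suppose first that $k=0$ or $\Phi(\xi)\ge4^{p+1}\varepsilon^p/(\theta v)^2$. By Step 1 and (9), the draw is useful with probability at least $1-\theta v$. Hence

$$\mathbb E[Z_{k+1}\mid\mathcal F_k]\le\big(u+\theta v(1-u)\big)Z_k\le\big(u+v(1-u^\theta)\big)Z_k=vZ_k.$$

Here we used $\theta(1-u)\le1-u^\theta$ and $vu^\theta=u$.

Otherwise, the draw belongs to $B$ with probability at least

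$$g/\Phi(\xi)\ge yv^2=1-v^2.$$

Such a draw makes $V_{k+1}=0$. Thus $\mathbb E[Z_{k+1}\mid\mathcal F_k]\le v^2Z_k\le vZ_k$, and the claim holds.

Finally, $Z_L\ge V_L$ and $M/(1-\theta)=(L+M)/2$. It follows that

$$\mathbb P(V_L=1)\le v^Lu^{-M}=v^{(L-M)/2}=(1+y)^{-(L-M)/4}.\qquad∎$$

*Proof of Lemma 3.* For each fake center, protect one nearest center of $\xi$. Write $e_i=d(x_i,\tilde\xi)$ and $d_i=d(x_i,\xi)$. The fake center nearest to $x_i$ is within $e_i+d_i$ of $\xi$. So $x_i$ is within $2e_i+d_i$ of a protected center.

Deleting one center affects only its own cell. Summed over the unprotected centers, the increases in cost are therefore at most

$$\frac1n\sum_i(2e_i+d_i)^p\le(2+\kappa)^p\varepsilon^p.$$

There are at least $k-M$ unprotected centers, and the result follows by averaging. ∎

*Proof of Lemma 4.* Let $\eta\in(0,1]$. For each integer $k\ge0$ with $\eta2^k\le1$, take an $\eta4^k$-net of the ball $\{\|t\|\le2^k\}$ with at most $(3/(\eta2^k))^r$ points. Together with the origin, these nets contain at most $1+2(3/\eta)^r$ points.

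Given $t$, let $k\ge0$ be the least integer with $\|t\|\le2^k$. Then $t$ is within

$$\eta4^k\le4\eta\max\{1,\|t\|\}^2$$

of one of these points; if $\eta2^k>1$, the origin will do. Take their images under all the maps $\gamma_1,\dots,\gamma_K$ as fake centers. With $\eta=CL^{-1/r}$ there are at most $\lfloor L/2\rfloor$ of them, and we pad the list with repetitions. ∎

*Proof of Lemma 5.* Divide $Q$ into $T$ equal subcubes, where $T$ is the least $r$-th power of an integer with $T\ge4(4\sqrt r+2)^rL$. Then $T\asymp L$, and the subcubes have diameter $w\asymp L^{-1/r}$.

Call a subcube *populated* if it contains at least $n/(8T)$ data points. Its expected count is at least $n/(4T)$, so by Chebyshev's inequality it is unpopulated with probability at most $16T/n$. By Markov's inequality, at least half of the subcubes are populated, except with probability $32T/n$.

Chebyshev's inequality also gives the required anchor counts, except with probability $4JL^\alpha/n\le4JL^{-1/2}$. We have $W\le C$ except with probability $1/(2n)$. Almost surely, the points in $Q$ are distinct. Let $H$ be the intersection of these events. For small $c$ and large $L_0$, it has probability at least $0.99$. On $H$, the cube contains at least $n/16>L$ points, so part 1 holds.

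For part 2, note that a center is at distance less than $2w$ from at most $(4\sqrt r+2)^r$ subcubes. Hence at least $T/4$ populated subcubes are at distance at least $2w$ from all centers. They contribute at least $(2w)^p/32$ to the cost. Adding a data point from one of them lowers the cost by at least $((2w)^p-w^p)/(8T)$. These quantities have orders $L^{-p/r}$ and $L^{-1-p/r}$, as required.

For part 3, Lemma 4 gives $\Phi_L^*\le CL^{-p/r}$ on $H$. An exact minimizer therefore satisfies

$$d(a_j,\hat\xi)^p\le2CL^{\alpha-p/r}\le\delta^p$$

for large $L$. So each satellite is within $2\delta$ of a center. In the same way, some data point of $Q$ is within $\delta$ of a center. Every point of $Q$, and the point $(0,\delta)$, is within $\sqrt2\,\delta$ of that data point. This proves part 3. ∎
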